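# Learning Visibly One-Counter Automata by a Subset Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neider and Löding gave an algorithm that learns visibly one-counter automata from membership, equivalence and partial equivalence queries. Its running time is polynomial in the width, offset and period of the target language and in the length of the teacher's counter-examples. We give a short proof of their theorem, including its query bounds. The search for a periodic pattern is replaced by a subset construction, whose size is bounded by counting arithmetic progressions. The only result used without proof is the learnability of finite automata.

## 1 Introduction

The purpose of this paper is to give a simple proof that *visibly one-counter automata* (VCAs) can be learned from queries in polynomial time. In such an automaton, each input symbol prescribes whether the counter goes up, goes down or stays unchanged. The learner may ask membership and equivalence queries, as in Angluin's setting [1]. It may also ask *partial equivalence queries*, which compare a conjecture with the target on the words whose counter values stay below a given bound.

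The theorem is due to Neider and Löding [11]. It is stated in terms of the behavior graph of the target language, an infinite graph that is ultimately periodic [2]. Let $K$, $m$ and $k$ be the width, offset and period of this graph, let $l$ bound the length of the counter-examples, and fix the alphabet. Then a VCA for the target can be found in time polynomial in $K$, $m$, $k$ and $l$, with $\mathcal O(K^2l^6)$ membership, $\mathcal O(l^3)$ equivalence and $\mathcal O(Kl^2)$ partial equivalence queries.

Building on Fahmy and Roos [8], the proof in [11] learns a bounded part of the behavior graph and shows that its lower levels are exact. It then looks for the period by testing blocks of levels for isomorphism. This step is delicate, since isomorphism of unrooted deterministic graphs is in general as hard as graph isomorphism [5]. Bruyère, Pérez and Staquet [6] carry the method over to real-time one-counter automata. For that class, Mathew, Penelle and Sreejith [9] avoid the period by using a SAT solver.

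The closest work to ours is the algorithm OL\* by the same three authors [10]. It solves the harder problem of learning arbitrary deterministic one-counter automata, in time polynomial in their size, from a teacher who returns minimal counter-examples. Its output is a general one-counter automaton. Its analysis uses a structure theorem for lexicographically minimal words and the bound of Böhm, Göller and Jančar [4] on distinguishing words. It divides the learned automaton into three regions, colors one of them by a parallel search, and treats the states missed by the coloring separately.

We keep the outer loop of [11]: learn the target up to some counter value, then fold the result into a VCA. From [10] we take the idea of following pumped words $xy^jz$, trying all factorizations and abandoning those that generate too many states. Our contribution is the folding and its analysis. The vertices reached by the pumped words form one initial state of a subset construction. This construction is pruned by inclusion, as in antichain algorithms [7]. Its result is automatically correct on the part of the language already learned, and a counting argument (Lemma 5) shows that it is small. Termination follows because a small conjecture that is correct on enough words is correct everywhere, in the spirit of Occam's razor [3]. No period or isomorphism is computed, and no part of the behavior graph has to be learned exactly.

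For a fixed alphabet we obtain $\mathcal O(K^2l^3)$ membership, $\mathcal O(l)$ equivalence and $\mathcal O(Kl^2)$ partial equivalence queries. The running time is polynomial in $l$ and in the size $n$ of a smallest VCA for the target, and $n\le\max(Kk,m)$. The output has size $\mathcal O(n^5)$, so it may be larger than the $Kk$-state automaton constructed in [11].

Section 2 fixes the notation and proves two elementary facts about VCAs. Section 3 contains the algorithm and its analysis, and Section 4 concludes.

## 2 Definitions and Notation

The alphabet $\Sigma$ is partitioned into *calls*, *returns* and *internal actions*, whose *sign* $\chi(a)$ is $1$, $-1$ and $0$ respectively. The *counter value* $\mathsf{cv}(u)$ of a word $u$ is the sum of the signs of its symbols. Its *height* is the largest counter value of a prefix. We write $\Sigma^*_{\ge0}$ for the set of words that have no prefix of negative counter value, and $\Sigma^*_{0,t}$ for the words in $\Sigma^*_{\geq 0}$ of height at most $t$.

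**Visibly One-Counter Automata.** We use the model of [2, 11].

**Definition 1.** A *VCA with threshold $m$* is a tuple $\mathcal A=(Q,\Sigma,q_0,\delta_0,\dots,\delta_m,F)$, where $Q$ is a finite set of states, $q_0\in Q$, $F\subseteq Q$ and $\delta_i\colon Q\times\Sigma\to Q$. Its *size* is $\max(|Q|,m)$.

A symbol $a$ takes the *configuration* $(q,i)\in Q\times\mathbb N$ to $(\delta_{\min(i,m)}(q,a),\,i+\chi(a))$, provided that $i+\chi(a)\ge0$. Runs start in $(q_0,0)$. The language $L(\mathcal A)$ consists of the words that lead to a configuration in $F\times\{0\}$. From now on, $L$ is a language accepted by some VCA.

**Behavior Graphs.** For $u,v\in\Sigma^*_{\ge0}$, let $u\sim_L v$ if $\mathsf{cv}(u)=\mathsf{cv}(v)$ and $uw\in L\Leftrightarrow vw\in L$ for all $w\in\Sigma^*$. The *behavior graph* of $L$ has the classes of $\sim_L$ as vertices, and an $a$-edge from the class of $u$ to the class of $ua$ whenever $ua\in\Sigma^*_{\ge0}$. The classes with counter value $i$ form *level* $i$. The *width* $K$ is the largest number of classes on one level. Words that lead a VCA for $L$ to the same configuration are equivalent, so every such VCA has at least $K$ states.

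Give the classes of each level distinct numbers from $\{1,\dots,K\}$. Let $\tau_i(j,a)$ be the number of the $a$-successor of class $j$ on level $i$, if there is one. The sequence $\tau_0\tau_1\dots$ is a *description* of $L$. It has *offset* $m$ and *period* $k\ge1$ if $\tau_{i+k}=\tau_i$ for all $i\ge m$. The *characteristic description* in [11] is one for which $m+k$ is minimal.

**Constructing VCAs.** The offset and the period enter our argument only through the following observation from [2], which we prove again.

**Lemma 1.** *If $L$ has width $K$ and a description with offset $m$ and period $k$, then $L$ is accepted by a VCA of size $\max(Kk,m)$.*

*Proof (of Lemma 1).* Take the states $\{1,\dots,K\}\times\mathbb Z_k$ and the threshold $m$. For $i<m$ put
$$\delta_i((j,r),a)=(\tau_i(j,a),\,r+\chi(a)).$$
Define $\delta_m$ by the same formula, using the $\tau_i$ with $m\le i<m+k$ and $i\equiv r \pmod k$. Undefined values are chosen arbitrarily. The initial state is $(j_0,0)$, where $j_0$ is the number of the class of $\varepsilon$. By induction, the state after $u\in\Sigma^*_{\ge0}$ consists of the number of the class of $u$ and of $\mathsf{cv}(u)\bmod k$. So it suffices to make $(j,0)$ final when class $j$ on level $0$ is contained in $L$. □

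**Cutting High Runs.** We also need the classical hill-cutting argument for one-counter automata (cf. [13]), variants of which occur in [9–11].

**Lemma 2.** *Let $\mathcal A$ be a VCA of size at most $n$, and let $u\in\Sigma^*_{\ge0}$ have height at least $\max(n,\mathsf{cv}(u))+n^2$. Then a shorter word of no greater height leads $\mathcal A$ to the same configuration as $u$.*

*Proof (of Lemma 2).* Let $g=\max(n,\mathsf{cv}(u))$, and fix a position of the run on $u$ where the counter is maximal. For each $i\in\{g,\dots,g+n^2\}$, consider the last position up to this peak and the first position from the peak on at which the counter equals $i$. Between these two positions the counter is at least $i$.

Two values $i<i'$ give the same pair of states. Cut $u$ at their four positions into $u_1u_2u_3u_4u_5$. Then $u_2$ raises the counter from $i$ to $i'$ and $u_4$ lowers it from $i'$ to $i$, and each of them ends in the state in which it began. In $u_1u_3u_5$ the factor $u_3$ is read with counter values lowered by $i'-i$. These values are still at least $n$, so the same transitions are taken. Hence $u_1u_3u_5$ is the required word. □

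## 3 Learning Visibly One-Counter Automata

For $t=0,1,2,\dots$ the learner determines the regular language $L_t=L\cap\Sigma^*_{0,t}$. It then computes, without further queries, a VCA that agrees with $L$ on $\Sigma^*_{0,t}$. The point is to keep the size of this VCA bounded independently of $t$.

### 3.1 The Learning Framework

The learner knows $\Sigma$ and its partition, but no other parameter of $L$. The teacher answers the three kinds of queries used in [11].

- A *membership query* asks whether a given word is in $L$.
- An *equivalence query* asks whether $L(\mathcal H)=L$ for a given VCA $\mathcal H$.
- A *partial equivalence query* asks whether a given automaton agrees with $L$ on $\Sigma^*_{0,t}$, for a given $t$.

A negative answer to a query of the last two kinds comes with a counter-example, which for a partial equivalence query lies in $\Sigma^*_{0,t}$. The teacher may choose any counter-example. We let $l\ge1$ be a bound on the lengths of all counter-examples returned.

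We use Angluin's algorithm for deterministic finite automata (DFAs), in the version of Rivest and Schapire.

**Theorem 1 ([1, 12]).** *Suppose that the minimal DFA of a regular language has at most $N$ states. This DFA can be learned with at most $N$ equivalence queries, each about a DFA with at most $N$ states, and $\mathcal O(|\Sigma|N^2+N\log\lambda)$ membership queries. Here $\lambda\ge2$ bounds the length of the counter-examples. The learner need not know $N$ or $\lambda$, and it runs in time polynomial in $|\Sigma|$, $N$ and $\lambda$.*

### 3.2 Data Structure

For $u\in\Sigma^*_{0,t}$, let $[u]$ be the set of all $v\in\Sigma^*_{0,t}$ such that $\mathsf{cv}(v)=\mathsf{cv}(u)$ and $uw\in L_t\Leftrightarrow vw\in L_t$ for all $w$. These sets are the vertices of a finite graph $G_t$. The vertex $[u]$ has *level* $\mathsf{cv}(u)$, and it is *final* if $u\in L$. Its $a$-successor $[u]\cdot a=[ua]$ is defined whenever $0\le\mathsf{cv}(u)+\chi(a)\le t$.

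If $u,v\in\Sigma^*_{0,t}$ and $u\sim_Lv$, then $[u]=[v]$. Consequently $G_t$ has at most $K$ vertices on each level, and

$(*)$ words of $\Sigma^*_{0,t}$ that lead a VCA for $L$ to the same configuration have the same vertex.

The states of our conjectures are sets of vertices. Since a VCA knows the current level through its counter, such a set may safely contain one vertex for each level.

**Definition 2.** A *thread* is a set of vertices of $G_t$ with at most one vertex on each level. Given $h\ge1$, the *$a$-successor* of a thread $S$ is the thread
$$S\cdot a=\{\,p\cdot a \mid p\in S,\ p\text{ has level at least }h,\ p\cdot a\text{ is defined}\,\}.$$
A family $\mathcal F$ of threads is *$h$-closed* if, for all $S\in\mathcal F$ and $a\in\Sigma$, some member of $\mathcal F$ contains $S\cdot a$ as a subset.

**Lemma 3.** *Let $\mathcal F$ be $h$-closed, and let every vertex of level at most $h$ belong to a member of $\mathcal F$. Then one can construct, in polynomial time, a VCA with state set $\mathcal F$ and threshold $h$ that agrees with $L$ on $\Sigma^*_{0,t}$.*

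*Proof (of Lemma 3).* The initial state is a member containing $[\varepsilon]$. The final states are the members containing a final vertex. Let $\delta_h(S,a)$ be a member that includes $S\cdot a$. For $i<h$, let $\delta_i(S,a)$ be a member containing $p\cdot a$, where $p$ is the vertex of $S$ on level $i$. If $p$ or $p\cdot a$ does not exist, the choice is arbitrary.

By induction on $u\in\Sigma^*_{0,t}$, the state reached by $u$ contains $[u]$. If $\mathsf{cv}(u)=0$, then $[u]$ is the only vertex of this state on level $0$, and all final vertices lie on level $0$. So $u$ is accepted exactly when $u\in L$. If $\mathsf{cv}(u)\ne0$, then $u$ is neither accepted nor in $L$. □

### 3.3 The Learning Algorithm

The learner is shown in Algorithm 1. We now describe steps 1 and 2.

**Algorithm 1:** Learning a VCA for $L$

```
for t = 0, 1, 2, ... do
1   Learn G_t by membership and partial equivalence queries.
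2   Fold G_t into a VCA H_t.
3   Ask an equivalence query for H_t. If the answer is "yes", output H_t and stop.
```

**Learning the Bounded Graph.** Step 1 is an application of Theorem 1.

**Lemma 4.** *Let $N=K(t+1)+1$. The graph $G_t$ can be learned with at most $N$ partial equivalence queries and $\mathcal O(|\Sigma|N^2+N\log(N+l))$ membership queries, in time polynomial in $|\Sigma|$, $N$ and $l$.*

*Proof (of Lemma 4).* Adding a sink to $G_t$ gives a DFA for $L_t$ with at most $N$ states. We run the algorithm of Theorem 1 with target $L_t$. A membership query is passed to the teacher if the word is in $\Sigma^*_{0,t}$, and is answered negatively otherwise.

The set $W=\{w\in\Sigma^*_{0,t}\mid\mathsf{cv}(w)=0\}$ includes $L_t$ and has a DFA with $t+2\le N$ states. If a conjectured DFA accepts a word outside $W$, we compute a shortest such word and return it as the counter-example. Its length is less than $N^2$. Otherwise the conjecture accepts the same language when read as a VCA with threshold $0$, and a partial equivalence query with bound $t$ compares it with $L_t$. Thus we may take $\lambda=N^2+l$.

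Finally, $G_t$ is the reachable part of the product of the minimal DFA for $L_t$ with the counter values $0,\dots,t$. □

**Folding the Graph.** Fix $h\ge1$. To *saturate* a thread $S_0$, start with the list that consists of $S_0$ alone. As long as there are a listed thread $S$ and a symbol $a$ such that $S\cdot a$ is not a subset of any listed thread, append $S\cdot a$. The resulting list is $h$-closed.

For each vertex $p$ on level $h$, fix a shortest word $u\in\Sigma^*_{0,t}$ with $[u]=p$. Every factorization $u=xyz$ with $\mathsf{cv}(y)>0$ defines a thread
$$\{\,[xy^jz]\mid j\ge1,\ xy^jz\in\Sigma^*_{0,t}\,\},$$
which we call a *seed* of $p$. It contains $p$, and only exponents $j\le t+1$ contribute to it.

The next lemma is the core of the proof. A suitable seed represents a single state of the target automaton at equally spaced counter values, and so do all threads derived from it. Such a thread loses a vertex only when it touches the top or the bottom of the range of levels. Pruning by inclusion allows this to happen only a few times.

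**Lemma 5.** *Let $L$ be accepted by a VCA of size at most $n$, and let $h\ge 2n$. Then every vertex of $G_t$ on level $h$ has a seed whose saturation, carried out in any order, lists at most $15n^4$ threads.*

*Proof (of Lemma 5).* Let $\mathcal A$ be such a VCA, and let $\delta$ be the transition function that it uses at all counter values $\ge n$. Let $u$ be the word fixed for the given vertex. By Lemma 2 and $(*)$, the height of $u$ is less than $h+n^2$.

*The seed.* For each $i\in\{h-n,\dots,h\}$, take the longest prefix of $u$ with counter value $i$. Two of these $n+1$ prefixes, say $x$ and $xy$, lead $\mathcal A$ to the same state. Write $u=xyz$ and $d=\mathsf{cv}(y)$, so that $1\le d\le n$. After $x$ the counter never drops below $h-n\ge n$, so only $\delta$ is used. Hence all words $xy^jz$ with $j\ge1$ lead to the same state.

The word $xy^jz$ has counter value $h+(j-1)d$. Its height is nondecreasing in $j$ and exceeds its counter value by less than $n^2$. The levels of the seed $S_0$ therefore form a progression $J_0=\{h,h+d,\dots,e\}$. The pumped word with counter value $e+d$ has height greater than $t$, which gives
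$$t-e<d+n^2\le2n^2. \tag{1}$$

*Labels.* We attach a label $(q,J)$ to each listed thread $S$. Here $J$ is the set of levels of $S$, and each vertex of $S$ contains a word that leads $\mathcal A$ to the state $q$. The seed has such a label, with $J=J_0$. If $S$ has the label $(q,J)$ and $S\cdot a$ is appended, we give it the label $(\delta(q,a),J')$. The set $J'$ arises from $J$ by deleting $h-1$, deleting $t$ if $a$ is a call, and adding $\chi(a)$ to the remaining elements.

By induction, every $J$ is an arithmetic progression with difference $d$ inside $\{h-1,\dots,t\}$. It is nonempty, because the empty thread is never appended. By $(*)$, threads $S$ and $S'$ with labels $(q,J)$ and $(q,J')$ satisfy
$$J'\subseteq J\ \Longrightarrow\ S'\subseteq S. \tag{2}$$

*Few levels are lost.* Consider a listed thread and the chain $S_0,S_1,\dots,S_r$ that produced it, each member being appended as a successor of the previous one. Let $(q_i,J_i)$ be the label of $S_i$. The sizes $|J_i|$ do not increase along the chain.

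Suppose that $i<i'$, that $q_i=q_{i'}$, and that both $J_i$ and $J_{i'}$ contain $t$. The two progressions have the same maximum and the same difference, so $J_{i'}\subseteq J_i$. By (2), $S_{i'}\subseteq S_i$, and $S_{i'}$ would not have been appended. Hence at most $n$ of the sets $J_i$ contain $t$. The same argument with minima shows that at most $n$ of them contain $h-1$. No other element is ever deleted, so
$$|J_0|-2n\le|J_r|\le|J_0|. \tag{3}$$

*Counting.* From (3), (1) and $(|J_0|-1)d=e-h$ we get
$$h-1\ \le\ \min J_r\ \le\ t-(|J_r|-1)d\ \le\ h+(t-e)+2nd\ <\ h+4n^2.$$
A label is determined by its state and by the size and the minimum of its progression. So at most $n(2n+1)(4n^2+1)\le15n^4$ labels occur. By (2), distinct listed threads have distinct labels. □

The learner knows neither $n$ nor the right seeds, so it lets $h$ serve both as the threshold and as a budget. To *fold* $G_t$, try $h=1,2,\dots$ in turn. Saturate all seeds of all vertices on level $h$, and abandon a saturation as soon as it lists more than $h$ threads. Stop at the first $h$ for which every vertex on level $h$ has a seed whose saturation was completed.

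Let $\mathcal F$ consist of one completed list for each of these vertices, together with the singletons $\{p\}$ for all vertices $p$ below level $h$. These singletons have empty successors, so $\mathcal F$ satisfies the assumptions of Lemma 3. Let $\mathcal H_t$ be the VCA given by that lemma.

**Lemma 6.** *Folding takes time polynomial in $|\Sigma|$, $K$ and $t$, and $\mathcal H_t$ agrees with $L$ on $\Sigma^*_{0,t}$. If $L$ is accepted by a VCA of size at most $n$, then $\mathcal H_t$ has size at most $30n^5$.*

*Proof (of Lemma 6).* The search stops at $h=t+1$ at the latest, since that level is empty. The shortest words $u$ are found by breadth-first search in $G_t$ and have length less than $K(t+1)$. So there are polynomially many seeds, and each saturation is stopped after at most $h$ additions. This gives the time bound. Agreement with $L$ is Lemma 3.

By Lemma 5, the search also stops at $h=15n^4$ at the latest. The family $\mathcal F$ has at most $Kh$ singletons below level $h$ and at most $Kh$ further threads. As $K\le n$, the size of $\mathcal H_t$ is at most $2Kh\le30n^5$. □

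### 3.4 Complexity of the Learning Algorithm

It remains to bound the number of rounds. We do this twice: in terms of $n$ for the running time, and in terms of $l$ for the number of queries.

**Theorem 2.** *Let $L$ be accepted by a VCA, let $K$ be its width, and let $n$ be the least size of a VCA for $L$. Suppose that a teacher answers membership, partial equivalence and equivalence queries for $L$, with counter-examples of length at most $l$, where $l\ge1$. Then Algorithm 1 outputs a VCA for $L$ of size $\mathcal O(n^5)$, after $\mathcal O(n^{12})$ rounds and in time polynomial in $|\Sigma|$, $n$ and $l$. It asks*

- *$\mathcal O(|\Sigma|K^2l^3)$ membership queries,*
- *at most $l/2+1$ equivalence queries, and*
- *$\mathcal O(Kl^2)$ partial equivalence queries.*

*In particular, if the characteristic description of $L$ has offset $m$ and period $k$, then the running time is polynomial in $|\Sigma|$, $K$, $m$, $k$ and $l$.*

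*Proof (of Theorem 2).* The algorithm only outputs a conjecture that the teacher has confirmed. Suppose that $L(\mathcal H_t)\ne L$. The product of $\mathcal H_t$ with a smallest VCA for $L$, with the obvious final states, accepts the symmetric difference of the two languages. By Lemma 6 it has size at most $s=30n^6$. By Lemma 2, a shortest word that it accepts has height less than $s+s^2$. Since $\mathcal H_t$ agrees with $L$ on $\Sigma^*_{0,t}$, it follows that $t<s+s^2$.

Thus the algorithm stops after $\mathcal O(n^{12})$ rounds. Lemmas 4 and 6 and the inequality $K\le n$ give the bounds on the time and on the size of the output. The last assertion of the theorem follows because $n\le\max(Kk,m)$ by Lemma 1.

A counter-example to $\mathcal H_t$ lies in $L$ or in $L(\mathcal H_t)$, so it belongs to $\Sigma^*_{\ge0}$ and has counter value $0$. It does not lie in $\Sigma^*_{0,t}$, so its height is at least $t+1$ and its length is at least $2(t+1)$. Hence round $t$ is entered only if $t\le l/2$.

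There are therefore at most $l/2+1$ rounds, with one equivalence query each. In every round we have $N=\mathcal O(Kl)$ in Lemma 4. So a round asks $\mathcal O(Kl)$ partial equivalence queries and $\mathcal O(|\Sigma|K^2l^2)$ membership queries. Summing over the rounds completes the proof. □

For a fixed alphabet, Theorem 2 contains Theorem 2 of [11]. Note that the learner never reads the counter-examples to equivalence queries. Moreover, a shortest counter-example to one of its partial equivalence queries separates two DFAs with at most $N$ states, so it has length less than $N^2$. If the teacher always returns shortest counter-examples to these queries, the running time is therefore polynomial in $|\Sigma|$ and $n$ alone.

## 4 Conclusion

We have reproved the theorem of Neider and Löding, with the same types of queries and within their query bounds. The proof consists of the learning of finite automata, one hill-cutting argument and a subset construction pruned by inclusion. Every conjecture is correct on the part of the language already learned, so the analysis only has to bound its size.

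We have made no attempt to optimize the exponents. The argument relies on the counter value being determined by the input, and it does not cover the general one-counter automata treated in [10]. It would be interesting to know whether threads also shorten the proof in that setting.
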